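# Critical Moments and a Time-Scale Ratio Threshold for Two Time-Scale Gradient TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many moments the steady-state error of GTD, GTD2 and TDC has when the slow and fast learning rates are fixed at $\mu^\lambda$ and $\mu$. For a general linear recursion this number can be as small as $O(1/\mu)$. For GTD and GTD2 with independent samples, we show that it is asymptotic to $\kappa\mu^{-(\lambda+1)}$, and we give a formula for $\kappa$. TDC has the same asymptotics when the time-scale ratio $\lambda$ exceeds $3/2$. For $\lambda\le 3/2$, TDC has at least of order $\mu^{-(3\lambda-2)}$ moments, and a three-state tabular problem attains this order. The lower bounds hold for Markovian samples and come with finite-time estimates. We also show that updating the two iterates of GTD or GTD2 one after the other makes every moment finite.

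## 1 Introduction

GTD, GTD2 and TDC [Sutton et al., 2008, 2009] learn a value function with two coupled linear recursions. Gupta, Srikant and Ying [2019] analyzed such recursions with constant learning rates $a=\mu^\lambda$ and $b=\mu$. They bounded the mean-square error by a transient term plus a steady-state term, and asked how the time-scale ratio $\lambda$ should be chosen. Kwon et al. [2024] later determined the orders of the steady-state bias and variance. Their results apply to the three algorithms alike.

Much less is known about large errors. Linear recursions with multiplicative noise typically have power-law tails [Kesten, 1973; Gürbüzbalaban et al., 2021]. For a single step size $\mu$, Srikant and Ying [2019] bounded moments up to order $1/(\mu\log(1/\mu))$ and showed that moments of order much larger than $1/\mu$ can be infinite; see also Durmus et al. [2021] and Agrawal et al. [2026]. Placing their example in the fast coordinate shows that no bound for general two time-scale recursions can go beyond order $1/b$. The high-moment bounds of Butyrin et al. [2025], for two decaying step sizes, need an initial slow step of order $p^{-4}$ to control the $p$-th moment.

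This paper studies the *critical order* $p^*$ at which the steady-state moments of gradient TD become infinite. One might expect it to be of order $1/b$ or $1/a$. It is much larger than both, and it separates TDC from the other two algorithms. We make three contributions.

- **Finite-Time Moment Bounds:** For Markovian samples, we bound the $p$-th moment up to order $1/(ab)$ for GTD and GTD2, and up to order $\min\{1/(ab),\,b^2/a^3\}$ for TDC. The steady-state term grows like $\sqrt{ap}$, as for a Gaussian.

- **The Critical Order:** Both ranges are sharp. With independent samples, $ab\,p^*$ converges to an explicit constant for GTD and GTD2, and for TDC if $\lambda>3/2$. For $\lambda<3/2$, TDC has a second source of instability, which is present even with tabular features.

- **Removing the Heavy Tail:** If the slow update of GTD or GTD2 uses the newly computed fast iterate, the steady state is sub-Gaussian. Unmodified GTD2 and TDC have all moments along an on-policy trajectory, so replaying transitions can by itself create a heavy tail.

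## 2 Model, Notation and Assumptions

A sample $x$ is a transition, with feature vectors $\phi(x),\phi'(x)\in\mathbb R^d$ for its first and second state. Let $\zeta\in(0,1)$ be the discount factor and put $\psi=\phi-\zeta\phi'$. We write $\phi_k=\phi(X_k)$, and likewise for other functions of the sample. With reward $R_k$ and TD error $\delta_k=R_k-\psi_k^\top U_k$, the algorithms are

$$
\begin{aligned}
\text{GTD:}\quad&U_{k+1}=U_k+a\,\psi_k\phi_k^\top V_k, & V_{k+1}&=V_k+b(\delta_k\phi_k-V_k),\\
\text{GTD2:}\quad&U_{k+1}=U_k+a\,\psi_k\phi_k^\top V_k, & V_{k+1}&=V_k+b(\delta_k-\phi_k^\top V_k)\phi_k,\\
\text{TDC:}\quad&U_{k+1}=U_k+a(\delta_k\phi_k-\zeta\phi'_k\phi_k^\top V_k), & V_{k+1}&=V_k+b(\delta_k-\phi_k^\top V_k)\phi_k.
\end{aligned}
$$

The names follow Sutton et al. [2009]. The recursion displayed as TDC by Gupta et al. [2019] is GTD2 here.

- **Assumption 1:** $\{X_k\}$ is an irreducible Markov chain on a finite set $\mathcal S$, with kernel $P$ and stationary law $\pi$. The samples are called *independent* if every row of $P$ equals $\pi$, as with draws from a fixed replay buffer.
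- **Assumption 2:** $R_k=\bar R(X_k)+\omega_k$, where the $\omega_k$ are i.i.d., bounded, centered and independent of the chain.
- **Assumption 3:** The matrix $\sum_x\pi(x)\phi(x)\psi(x)^\top$ is invertible. In particular, the features span $\mathbb R^d$.
- **Assumption 4:** $a=\mu^\lambda$ and $b=\mu$, where $\lambda>1$ is fixed and $\mu$ is sufficiently small.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\mu$, the moment order, the time or the initial condition. We use the following notation.

- Put $r=a/b$. Let $\sigma=r$ for TDC and $\sigma=0$ otherwise. Let $D(x)=I$ for GTD and $D(x)=\phi(x)\phi(x)^\top$ otherwise.
- Put $F(x)=\phi(x)\psi(x)^\top$. For a distribution $\nu$ on $\mathcal S$, let $A_\nu$, $D_\nu$ and $G_\nu$ be the $\nu$-averages of $F$, $D$ and $F^\top F$.
- Let $U^*=A_\pi^{-1}\sum_x\pi(x)\bar R(x)\phi(x)$ and $\delta_k^*=R_k-\psi_k^\top U^*$. Let $\delta_{\max}$ be a bound on $|\delta_k^*|$.

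Set $Y_k=U_k-U^*-\sigma V_k$ and $\Theta_k=(Y_k,V_k)$. Since $\zeta\phi'=\phi-\psi$, all three algorithms become

$$
Y_{k+1}=Y_k+aF_k^\top V_k,\qquad
V_{k+1}=V_k+b\,(\delta_k^*\phi_k-F_kY_k-\sigma F_kV_k-D_kV_k).\tag{1}
$$

Write (1) as $\Theta_{k+1}=M(X_k)\Theta_k+b\delta_k^*(0,\phi_k)$, and let $\Pi_n=M(X_{n-1})\cdots M(X_0)$. The critical order is

$$
p^*=\sup\Big\{p>0:\ \max_x\mathbb E_x\|\Pi_n\|^p\to0\Big\}.
$$

The next statement, proved in Appendix F, identifies $p^*$ as the tail index of the steady state.

**Proposition 1.** *Recursion (1) has a stationary solution $\Theta_\infty$, and $\mathbb E\|\Theta_\infty\|^p<\infty$ for $p<p^*$. If $\operatorname{Var}(\omega_0)>0$, then $\mathbb E\|\Theta_\infty\|^p=\infty$ for $p>p^*$.*

For a kernel $Q$ with an invariant distribution $\nu$, define

$$
J(\nu,Q)=\sum_x\nu(x)\,\mathrm{KL}\big(Q(x,\cdot)\,\|\,P(x,\cdot)\big),\qquad J(\nu)=\min_{Q:\,\nu Q=\nu}J(\nu,Q).
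$$

For independent samples, $J(\nu)=\mathrm{KL}(\nu\|\pi)$, attained by $Q(x,\cdot)=\nu$. For $f:\mathcal S\to\mathbb R$, let $\Lambda(f)$ be the logarithm of the Perron eigenvalue of the matrix $e^{f(x)}P(x,x')$. We use the following standard facts [Dembo and Zeitouni, 1998, Section 3.1]. The function $J(\nu)$ is convex and lower semicontinuous, it vanishes only at $\pi$, and

$$
\Lambda(f)=\max_\nu\Big\{\sum_x\nu(x)f(x)-J(\nu)\Big\}.\tag{2}
$$

When $A_\nu$ is singular, let $\gamma_+(\nu)$ and $\gamma_-(\nu)$ be the maximum and minimum of $y^\top G_\nu y$ over unit vectors $y\in\ker A_\nu$. Our main constant is

$$
\kappa=\inf_{\nu:\ \det A_\nu=0}\ \frac{2J(\nu)}{\gamma_+(\nu)}.
$$

Division by zero and an empty infimum both give $\infty$. By Assumption 3 and compactness, $\kappa>0$.

## 3 Finite-Time Moment Bounds

For $\Theta=(y,v)$ and a fixed $\epsilon\in(0,1]$, define the energy and the Lyapunov function

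$$
H=\|y\|^2+r\|v\|^2,\qquad W=H+\epsilon\max\{H,\ N(v)^2,\ \delta_{\max}^2\},
$$

where $N$ is a norm independent of $\mu$. Then $W\ge\|y\|^2$, and $W$ is comparable to $\|\Theta\|^2+\delta_{\max}^2$ uniformly in $\mu$. A superscript $+$ denotes the value after one step.

**Lemma 1.** *The norm $N$ can be chosen so that, for every $\Theta$ and every sample,*

$$
W^+-W\le a\Big[-v^\top Dv+(1+\epsilon)\,b\|Fy\|^2+C(\sigma^2+b^2)W+C\delta_{\max}^2\Big].
$$

The proof is in Appendix A. It starts from the following consequence of (1), in which $g=(v^+-v)/b$:

$$
\frac{H^+-H}{a}=-2v^\top Dv+2\delta^*\phi^\top v-2\sigma v^\top Fv+a\|F^\top v\|^2+b\|g\|^2.\tag{3}
$$

The first-order coupling between $y$ and $v$ cancels for each sample. For GTD and GTD2 this is the known saddle-point structure [Liu et al., 2015]. The substitution defining $Y_k$ extends it to TDC, at the price of the term in $\sigma$. The norm $N$ keeps $\|v\|^2$ of order $W$, whereas the energy alone would only give $H/r$.

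Without rewards, Lemma 1 shows that no ordering of the samples produces growth faster than $O(ab+a\sigma^2)$ per step. Intuitively, growth also requires the dissipation $v^\top Dv$ to stay small. The fast iterate must then not drift, so the sample frequencies $\nu$ must satisfy $A_\nu y=0$. The next lemma, proved in Appendix B, supplies a Lagrange multiplier for this constraint.

**Lemma 2.** *Let $0<t'<\kappa$ and $0<c_0<C_0$. There are $\rho>0$ and a Lipschitz map $\ell$ from the closed unit ball to $\mathbb R^d$ such that*

$$
f_z(x)=\tfrac{t'}2\|F(x)y\|^2-v^\top D(x)v-\ell(y)^\top F(x)y
$$

*satisfies $\Lambda(f_z)\le-\rho$ for all $z=(y,v)$ with $\|y\|\le1$ and $c_0\le\|z\|\le C_0$.*

Together the two lemmas give the moment bound.

**Theorem 1.** *Fix $0<t<\kappa$. There are constants $c,C,K$ such that, for small $\mu$ and*

$$
\frac Ka\le p\le\min\Big\{\frac{t}{ab},\ \frac{c}{a\sigma^2}\Big\},
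$$

*every initial condition and every $k\ge0$ satisfy*

$$
\big(\mathbb E\|\Theta_k\|^p\big)^{1/p}\le Ce^{-ck/p}\|\Theta_0\|+C\delta_{\max}\sqrt{ap}.\tag{4}
$$

*In particular, $p^*\ge\min\{t/(ab),\,c/(a\sigma^2)\}$.*

*Proof.* Choose $\epsilon$ with $t'=(1+\epsilon)^2t<\kappa$. For $K\ge8$, to be fixed below, put

$$
\mathcal W=W+Kap\,\delta_{\max}^2,\qquad z=(\hat y,\hat v)=\Theta/\sqrt{\mathcal W},\qquad \hat m^2=\hat v^\top D\hat v.
$$

The case $\mathcal W=0$ is trivial. We have $\|\hat y\|\le1$ and $\|z\|\le C_0$. Since $W\le C(\|\Theta\|^2+\delta_{\max}^2)$, there is $c_0>0$ such that

$$
\|z\|<c_0\quad\Longrightarrow\quad\mathcal W\le CKap\,\delta_{\max}^2.\tag{5}
$$

Until $K$ is fixed, no constant depends on it. Take $\ell$ and $\rho$ from Lemma 2 and define

$$
\Psi=\frac p2\log\mathcal W+\frac1b\,\ell(\hat y)^\top\hat v.
$$

Let $\Delta=\log(\mathcal W^+/\mathcal W)$. The function $\sqrt{\mathcal W}$ is uniformly Lipschitz in $\Theta$, and $\|\Theta^+-\Theta\|\le Cb\sqrt{\mathcal W}$. Hence $|\Delta|+\|z^+-z\|\le Cb$. More precisely, (1) and $\delta_{\max}/\sqrt{\mathcal W}\le1/K$ give

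$$
\hat y^+-\hat y=O(a+|\Delta|),\qquad
\hat v^+-\hat v=-bF\hat y+O\big(b(\hat m+r+1/K)+|\Delta|\big).
$$

Therefore

$$
\Psi^+-\Psi\le\frac p2\Delta+\frac Cb|\Delta|-\ell(\hat y)^\top F\hat y+C(\hat m+r+1/K).
$$

Since $1/b\le rp$ and $r\to0$, the first two terms equal $p'\Delta/2$ for some $p'\in[p/2,(1+\epsilon)p]$. By Lemma 1 and $\log(1+u)\le u$,

$$
\frac{p'}2\Delta\le-\frac K4\hat m^2+\frac{t'}2\|F\hat y\|^2+C\big(pa\sigma^2+b+1/K\big).
$$

Young's inequality gives $C\hat m\le(K/4-1)\hat m^2+C'/K$. Taking $K$ large, and the constant $c$ of the theorem and $\mu$ small, we obtain

$$
\Psi_{k+1}-\Psi_k\le f_{z_k}(X_k)+\rho/3 .
$$

Let $h_z$ be the right Perron eigenvector of $e^{f_z(x)}P(x,x')$ with largest entry one. It is positive and continuous on the compact set $\{\|\hat y\|\le1,\ \|z\|\le C_0\}$. So it is bounded below, and $h_{z^+}\le e^{\rho/3}h_z$ for small $\mu$.

Put $\mathcal L_k=e^{\Psi_k}h_{z_k}(X_k)$. Because $1/b\le p$,

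$$
(c\,\mathcal W_k)^{p/2}\le\mathcal L_k\le(C\,\mathcal W_k)^{p/2}.
$$

If $\|z_k\|\ge c_0$, the eigenvector equation gives $\mathbb E[\mathcal L_{k+1}\mid X_0,\omega_0,\dots,X_k,\omega_k]\le e^{-\rho/3}\mathcal L_k$. Otherwise (5) bounds $\mathcal L_{k+1}$. Thus

$$
\mathbb E\mathcal L_{k+1}\le e^{-\rho/3}\,\mathbb E\mathcal L_k+(Cap\,\delta_{\max}^2)^{p/2}.
$$

Iterating and taking $p$-th roots proves (4). The bound on $p^*$ is the case of zero rewards. ∎

Theorem 1 concerns large errors. It does not sharpen the known estimates for moments of fixed order.

## 4 The Critical Order and the Time-Scale Ratio

We now show that the range in Theorem 1 cannot be extended. Define $\bar\kappa\ge\kappa$ as the infimum of $2J(\nu,Q)/\gamma_-(\nu)$ over pairs with $\nu Q=\nu$, $A_\nu$ singular and $Q$ irreducible on the support of $\nu$.

**Theorem 2.** *Consider GTD or GTD2 with $\lambda>1$, or TDC with $\lambda>3/2$. If the samples are independent, then*

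$$
\lim_{\mu\to0}\mu^{\lambda+1}p^*=\kappa .
$$

*For Markovian samples, $\kappa\le\liminf\mu^{\lambda+1}p^*\le\limsup\mu^{\lambda+1}p^*\le\bar\kappa$.*

The proof is in Appendix C. The idea is that following the frequencies $\nu$ closely for $n$ steps has probability about $e^{-nJ(\nu)}$. Meanwhile, the last term of (3) inflates a vector in $\ker A_\nu$ by about $e^{nab\gamma_+/2}$. In the $p$-th moment these effects balance at $abp=2J(\nu)/\gamma_+$.

For example, take independent samples with $d=1$, $\phi\equiv1$ and two values $\psi_1>0>-\psi_2$ of $\psi$. The only singular $\nu$ is $(\psi_2,\psi_1)/(\psi_1+\psi_2)$, and $\kappa=2\,\mathrm{KL}(\nu\|\pi)/(\psi_1\psi_2)$.

In the Markovian case, $\bar\kappa=\kappa$ whenever $\kappa$ is attained at a pair with $Q$ irreducible and $\dim\ker A_\nu=1$. Also, $p^*\asymp1/(ab)$ whenever some kernel with the same allowed transitions as $P$ has a stationary law $\nu$ with $A_\nu$ singular. Indeed, such a $\nu$ has full support, so $y^\top G_\nu y=0$ forces $A_\pi y=0$, and hence $\gamma_-(\nu)>0$.

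For $\lambda<3/2$, the second restriction in Theorem 1, $p\le cb^2/a^3$, is the stronger one for TDC. It is necessary even on very simple problems.

**Theorem 3.** *Suppose that the features are tabular and the samples are independent. Suppose also that, for three distinct states $1,2,3$, the transitions $1\to2$, $1\to3$, $2\to1$ and $2\to3$ have positive probability. Then $\kappa<\infty$, and for every $\lambda>1$ TDC satisfies*

$$
p^*\asymp\mu^{-\min\{\lambda+1,\ 3\lambda-2\}}.
$$

Uniform replay of the random walk on a triangle is one instance. There, for $\lambda<3/2$, GTD2 has more moments than TDC by a factor of order $\mu^{-(3-2\lambda)}$.

The proof is in Appendix D, and the intuition is as follows. The extra term of TDC in (3) changes the energy by $-2r\,v^\top(y^+-y)$. Around a closed loop in $(y,v)$, these changes add up to a multiple of $r$ times the enclosed area. Traversing the loop in $n$ steps dissipates about $1/(an)$. A loop lasting of order $1/(ar)$ steps can therefore gain energy of order $r$. The resulting growth rate $ar^2$ exceeds $ab$ exactly when $\lambda<3/2$. Instability caused by switching in general singularly perturbed systems is studied by Chitour et al. [2022].

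## 5 Removing the Heavy Tail

For GTD and GTD2, the heavy tail comes from the term $b\|g\|^2$ in (3). Its sign can be reversed by computing $V_{k+1}$ first and then setting

$$
U_{k+1}=U_k+a\,\psi_k\phi_k^\top V_{k+1}.\tag{6}
$$

We borrow this device from alternating gradient descent-ascent, where it prevents energy growth in bilinear games [Bailey et al., 2020].

**Theorem 4.**

1. *For GTD and GTD2 with the update (6), the bound (4) holds for every $p\ge K/a$. In particular, the steady state is sub-Gaussian.*
2. *If the samples form an on-policy trajectory, so that $\phi'_k=\phi_{k+1}$, then unmodified GTD2 and TDC have $p^*=\infty$.*

*Proof of part 1.* Use $\|v^+\|^2-\|v\|^2=2b\,g^\top v^+-b^2\|g\|^2$. In place of (3) we get

$$
\frac{H^+-H}a=-2v^\top Dv+2\delta^*\phi^\top v^+-2b\,g^\top Dv+a\|F^\top v^+\|^2-b\|g\|^2 .
$$

With $m^2=v^\top Dv$, we have $\|Dv\|\le Cm$ and $|\phi^\top v^+|+\|F^\top v^+\|\le C(m+b\|g\|)$. By Young's inequality, the right side is at most $-m^2+C\delta_{\max}^2$. The argument of Appendix A then gives Lemma 1 without its two middle terms. These are the only terms for which the proof of Theorem 1 used an upper limit on $p$. ∎

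Part 2 is proved in Appendix E, by a pathwise argument in the spirit of Schapire and Warmuth [1996]. Note that (6) adds a term of order $ab$ to the slow update. That term need not be centered, so it may change the steady-state bias.

## 6 Conclusion

The tail index of gradient TD is governed by the product of the two learning rates, except that TDC can lose moments when the time-scale ratio is below $3/2$. Three cases remain open: the exact constant for TDC when $\lambda\le3/2$, the limit for Markov chains with $\kappa<\bar\kappa$, and infinite feature sets, to which our construction of $N$ does not apply.

## A Proof of Lemma 1

We first construct the norm. This is a version of the boundedness theorem for successive projections of Aharoni et al. [1984] and Meshulam [1996]. We include the induction on dimension because we need uniformity in the offsets.

**Lemma 3.** *There is a norm $N_0$ such that, for all $x\in\mathcal S$, $v\in\mathbb R^d$, $u\in\mathbb R$ and all small $b$,*

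$$
N_0\big(v+b(u\phi(x)-D(x)v)\big)\le\max\{N_0(v),|u|\}.
$$

*Proof.* If $D=I$, take $N_0(v)=\|v\|/\max_x\|\phi(x)\|$. Suppose $D=\phi\phi^\top$. Consider compositions of orthogonal projections onto the hyperplanes $\{v:\phi(x)^\top v=u\}$, with $\phi(x)\ne0$ and $|u|\le1$.

We claim that the compositions whose features span a given subspace $E$ act on $E$ as $v\mapsto Tv+v_0$, with $\|T\|\le q_E<1$ and $\|v_0\|\le C_E$. There are finitely many such subspaces. We use induction on $\dim E$, the case $E=0$ being trivial.

Call a composition *minimal* if omitting its last map, with feature $\phi$, leaves a smaller span $E'$. Its offset is bounded by induction. Its linear part is a map $T'$ followed by the projection onto $\phi^\perp$, where $T'$ fixes $E'^\perp$ and maps $E'$ to itself with norm at most $q_{E'}$. All products of this form make up a compact set. Each has norm below one on $E$, because a vector whose length is preserved must be orthogonal to both $E'$ and $\phi$. This proves the claim for minimal compositions. Any other composition spanning $E$ is a succession of minimal ones followed by one of smaller span, so a geometric series completes the induction.

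Now take the closed convex hull of the unit ball and all its images under these compositions. It is bounded, symmetric and invariant under each projection. Let $N_0$ be its gauge. When $b\|\phi\|^2\le1$, the update in the lemma is a convex combination of $v$ and its projection onto $\{\phi^\top v=u\}$. Scaling finishes the proof. ∎

*Proof of Lemma 1.* Let $m^2=v^\top Dv$. Then

$$
|\phi^\top v|+\|F^\top v\|+\|Dv\|\le Cm,\qquad \|g+Fy\|\le C(\delta_{\max}+\sigma\|v\|+m).
$$

Substituting into (3) and applying Young's inequality gives

$$
H^+-H\le a(-m^2+\Gamma),\qquad \Gamma=b\|Fy\|^2+C(\sigma^2+b^2)\|\Theta\|^2+C\delta_{\max}^2.\tag{7}
$$

The fast update has the form in Lemma 3 with $u=\delta^*-\psi^\top(y+\sigma v)$, and $|u|\le C_1\max\{\sqrt H,\delta_{\max}\}$. With $N=N_0/C_1$ we get

$$
N(v^+)^2\le\max\{H,N(v)^2,\delta_{\max}^2\}.
$$

So the maximum in the definition of $W$ increases by at most $a\Gamma$, and $W^+-W\le a(-m^2+(1+\epsilon)\Gamma)$. Finally, $\|\Theta\|^2\le CW$. ∎

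## B Proof of Lemma 2

Fix $y$ with $0<\|y\|\le1$. By (2) and the minimax theorem on the compact convex set $\{J<\infty\}$,

$$
\inf_{\ell\in\mathbb R^d}\Lambda\Big(\tfrac{t'}2\|Fy\|^2-\ell^\top Fy\Big)=\max_{\nu:\,A_\nu y=0}\Big\{\tfrac{t'}2\,y^\top G_\nu y-J(\nu)\Big\}.
$$

The right side is attained unless it is $-\infty$. It is negative, since $A_\nu y=0$ implies $J(\nu)>0$ and $t'\gamma_+(\nu)/2<J(\nu)$. Subtracting $v^\top Dv$ can only lower $\Lambda$. By continuity, one constant vector $\ell$ makes $\Lambda(f_z)$ uniformly negative on a neighborhood of $y$, for all $v$.

At $y=0$ take $\ell=0$. Since $D_\pi$ is positive definite, (2) gives $\Lambda(-v^\top Dv)<0$ for $v\ne0$. The bound is uniform over $c_0/2\le\|v\|\le C_0$, so $\ell=0$ works on a neighborhood of $y=0$.

Cover the unit ball by finitely many of these neighborhoods, and combine the vectors $\ell$ with a smooth partition of unity in $y$. Convexity of $\Lambda$ gives the result. ∎

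## C Proof of Theorem 2

Under the hypotheses, $\sigma^2=o(b)$, so the lower bounds follow from Theorem 1. For the upper bounds, set the rewards to zero. Fix $(\nu,Q)$ as in the definition of $\bar\kappa$, with $J=J(\nu,Q)<\infty$.

Call a word $x_0,\dots,x_{n-1}$ *$B$-balanced* if its letters lie in the support of $\nu$ and

$$
\big|\#\{j<k:x_j=x\}-k\nu(x)\big|\le B\qquad\text{for all }x\text{ and all }k\le n.
$$

**Lemma 4.** *For each $\eta>0$ there are $B$ and $c$ such that, from any start in the support of $\nu$, the first $n$ samples are $B$-balanced with probability at least $ce^{-n(J+\eta)}$.*

*Proof.* Run the chain with kernel $Q$. Let $Z_k(x,x')$ be the number of steps $x\to x'$ up to time $k$, minus $k\nu(x)Q(x,x')$. By the Poisson equation, $Z_k=\mathcal M_k+O(1)$, where $\mathcal M$ is a martingale whose increments are a fixed function of $(X_k,X_{k+1})$.

By the martingale central limit theorem, $\mathcal M_j/\sqrt j$ tends to a Gaussian that is nondegenerate on the span of the increments. So there is $q>0$ with the following property for all large $j$. From any state, and for any $u$ in that span with $\|u\|\le\sqrt j$, we have $\|u+\mathcal M_j\|\le\sqrt j$ with probability at least $q$.

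Applying this to successive blocks gives $\max_{k\le n}\|Z_k\|\le Cj$ with probability at least $q^{\lceil n/j\rceil}$. On this event the word is balanced, and the likelihood ratio of $P$ to $Q$ is $e^{-nJ+O(j)}$. Choose $j$ large. ∎

Let $\mathcal K=\ker A_\nu$. Let $\tilde F_k:\mathcal K\to\mathbb R^d$ be the restriction of $F(x_k)$, and put $S_k=\sum_{j<k}\tilde F_j$. Along a balanced word, $S_k$ is bounded. In the rest of this appendix, constants may depend on $\nu$ and $B$.

**Lemma 5.** *Run (1) along a $B$-balanced word from $\Theta_0=(y_0,0)$, with $y_0\in\mathcal K$. For small $\mu$, there are $\chi_k\in\mathcal K$ with $\chi_0=y_0$, $\|\chi_k\|\le2\|\Theta_k\|$ and*

$$
\chi_{k+1}=\chi_k+ab\,S_{k+1}^\top\tilde F_k\chi_k+O(ab^2\|\chi_k\|).
$$

*Proof.* Write $M(x)=I+\Xi\mathcal B(x)$ with $\Xi=\operatorname{diag}(aI,bI)$, and let $\mathcal B_\nu$ be the $\nu$-average of $\mathcal B$. The sums $T_k=\sum_{j<k}(\mathcal B(x_j)-\mathcal B_\nu)$ are bounded. The vector $\tilde\Theta_k=(I-\Xi T_k)\Theta_k$ satisfies

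$$
\tilde\Theta_{k+1}-\tilde\Theta_k=\Xi\big[\mathcal B_\nu\Theta_k-T_{k+1}(\Theta_{k+1}-\Theta_k)\big]=\Xi\big[\mathcal B_\nu\tilde\Theta_k+O(b\|\tilde\Theta_k\|)\big].
$$

Write $\tilde\Theta=(u+q,\tilde v)$ with $u\in\mathcal K$ and $q\perp\mathcal K$. The vector $\tilde v$ stays in the range of $D_\nu$, which contains the range of $A_\nu$. Inverting $D_\nu$ on its range, put $z=\tilde v+D_\nu^{-1}A_\nu q$. This is the singular perturbation variable used by Gupta et al. [2019]. Since $A_\nu^\top\tilde v\perp\mathcal K$, and $A_\nu^\top D_\nu^{-1}A_\nu$ is positive definite on $\mathcal K^\perp$,

$$
\begin{aligned}
\|u^+-u\|&\le Cab\|\tilde\Theta\|,\\
\|q^+\|&\le(1-ca)\|q\|+Ca(\|z\|+b\|\tilde\Theta\|),\\
\|z^+\|&\le(1-cb)\|z\|+Cb(r\|q\|+b\|\tilde\Theta\|).
\end{aligned}
$$

With these constants, put $L_1=6C/c$ and $L_2=2C(L_1+2)/c$. Consider the cone

$$
\|z\|\le L_1b\|u\|,\qquad \|q\|\le L_2b\|u\|.
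$$

For small $\mu$, a point of the cone has $\|\tilde\Theta\|\le2\|u\|$, and so

$$
\|z^+\|\le(1-\tfrac{cb}2)L_1b\|u\|,\qquad\|q^+\|\le(1-\tfrac{ca}2)L_2b\|u\|,\qquad\|u^+\|\ge(1-2Cab)\|u\|.
$$

The cone is therefore invariant. It contains the initial point, so $\Theta_k=(u_k,0)+O(b\|u_k\|)$ for all $k$.

Define $\chi_k=\operatorname{proj}_{\mathcal K}Y_k-aS_k^\top V_k$, which equals $u_k+O(b\|u_k\|)$. By (1),

$$
\chi_{k+1}-\chi_k=-aS_{k+1}^\top(V_{k+1}-V_k),\qquad V_{k+1}-V_k=-b\tilde F_k\chi_k+O(b^2\|\chi_k\|).\qquad∎
$$

**Markovian samples.** Suppose $\gamma=\gamma_-(\nu)>0$. Fix $\eta\in(0,\gamma/2)$ and take $B$ from Lemma 4. Let $G$ be the compression of $G_\nu$ to $\mathcal K$. The symmetric part of $S_{k+1}^\top\tilde F_k$ is

$$
\tfrac12\big(\tilde F_k^\top\tilde F_k+S_{k+1}^\top S_{k+1}-S_k^\top S_k\big),
$$

and its average over any $L$ consecutive steps is $G/2+O(1/L)$. By Lemma 5, these $L$ steps send $\chi$ to

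$$
\chi+abL\big[(\tfrac12G+\Omega)\chi+e\big],\qquad\|e\|\le\big(C/L+o(1)\big)\|\chi\|.\tag{8}
$$

Here $\Omega$ is the average skew-symmetric part, and $o(1)$ refers to $\mu\to0$ with $L$ fixed. For $L$ large and $\mu$ small, $\|\chi\|^2$ is multiplied by at least $1+abL(\gamma-\eta)$. Hence, for all multiples $n$ of $L^2$,

$$
\max_x\mathbb E_x\|\Pi_n\|^p\ge c\,2^{-p}\exp\Big(n\Big[\frac{pab}2(\gamma-2\eta)-J-2\eta\Big]\Big).\tag{9}
$$

It follows that $ab\,p^*\le2(J+2\eta)/(\gamma-2\eta)$. Let $\mu\to0$, then $\eta\to0$, and take the infimum over $(\nu,Q)$.

**Independent samples.** Take $Q(x,\cdot)=\nu$ and $X_0\sim\pi$. It suffices to prove (9) with $\gamma=\gamma_+(\nu)>0$. We do so by cancelling the rotation $\Omega$.

Cut a balanced word into blocks of length $L$. Within a block, $\Omega=\Omega^0+O(1/L)$, where $\Omega^0$ is the skew part of $L^{-1}\sum_{j<k}\tilde F_j^\top\tilde F_k$ with both indices in the block. We have $\|\Omega^0\|\le C$, and reversing the block changes the sign of $\Omega^0$.

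In each group of $L$ blocks, orient the blocks in turn so that each $\Omega^0$ has nonpositive Frobenius inner product with the sum of its predecessors. The sum over the group is then $O(\sqrt L)$. The new word is $3B$-balanced and has the same probability as the old one. At most $2^{n/L}$ words give the same new word. So for large $L$, the new words have total probability at least $ce^{-n(J+2\eta)}$.

Applying (8) to a whole group shows that it sends $\chi$ to $\chi+h(G\chi/2+e)$, where $h=abL^2$ and $\|e\|\le\eta'\|\chi\|$. We can make $\eta'$ arbitrarily small by taking $L$ large and then $\mu$ small.

Split $\chi=\chi'+\chi''$ orthogonally, with $\chi'$ in the top eigenspace of $G$, and put $\mathcal Q=\|\chi'\|^2-\|\chi''\|^2$. Let $s>0$ be such that all other eigenvalues of $G$ are at most $\gamma_+-s$. Over a group, $\mathcal Q$ increases by at least

$$
h\big(\gamma_+\mathcal Q+s\|\chi''\|^2-3\eta'\|\chi\|^2\big)\ge h(\gamma_+-3\eta')\mathcal Q,
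$$

provided that $6\eta'\le s$. Take $3\eta'\le\eta$ and start in the top eigenspace. Since $\|\chi\|^2\ge\mathcal Q$, this gives (9). ∎

## D Proof of Theorem 3

Let $\nu$ be uniform on $\{1\to2,\ 1\to3\}$ and let $y=e_2-e_3$. Then $A_\nu y=0$ and $y^\top G_\nu y=\zeta^2$, so $\kappa<\infty$. By Theorems 1 and 2, it remains to show that $p^*\le C/(ar^2)$ when $\lambda\le3/2$. In this range $b=o(r)$.

Set the rewards to zero and use only the four given transitions. Then $y$ can be kept in the span of $e_1,e_2,e_3$, and $v$ in the span of $e_1,e_2$. In this appendix, subscripts denote coordinates and $\Delta$ denotes a one-step increment. The transition $i\to j$ changes only $y$ and $v_i$:

$$
\Delta y=av_i(e_i-\zeta e_j),\qquad\Delta v_i=-b\big[(e_i-\zeta e_j)^\top(y+rv)+v_i\big].
$$

By (3),

$$
\Delta H\ge-2av_i^2-2r\,v^\top\Delta y.\tag{10}
$$

**Steering.** Let $y^\circ$ be the unit vector along $(1,1,2/\zeta)$. In a fixed neighborhood of $(y^\circ,0)$, the transition $i\to3$ raises $v_i$ and the other transition from $i$ lowers it, each by an amount between $cb$ and $Cb$. We *steer* $v_i$ by always choosing the transition that moves it toward a target. This brings $v_i$ within $Cb$ of the target and keeps it there.

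Define $l_1=y_1+\zeta y_2+y_3$ and $l_2=\zeta y_1+y_2+y_3$, with values $l_1^\circ,l_2^\circ$ at $y^\circ$. A transition from $i$ leaves $l_{3-i}$ unchanged, and changes $l_i$ by $(1-\zeta)av_i$ or $(1-\zeta^2)av_i$. The gradients of $l_1$, $l_2$ and $\|y\|^2$ at $y^\circ$ are linearly independent, so these three functions are local coordinates.

**One cycle.** Fix a small $\eta>0$ and put $\theta=\eta^2r$. The constants $c,C$ below do not depend on $\eta$, and $o(\cdot)$ refers to $\mu\to0$ with $\eta$ fixed. Start with $H=1$ and $\|\Theta-(y^\circ,0)\|\le\eta^2$.

A cycle has three stages. In the first part of each stage, steer $v_1$ and $v_2$ to their targets. In the second part, keep steering the active coordinate until the stopping condition holds.

| Stage | Target for $(v_1,v_2)$ | Active coordinate | Stopping condition |
|---|---|---|---|
| 1 | $(\theta,\eta)$ | $v_1$ | $l_1\ge l_1^\circ+\eta$ |
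| 2 | $(-\theta,0)$ | $v_1$ | $l_1\le l_1^\circ$ |
| 3 | $(0,\pm\theta)$ | $v_2$ | $\pm(l_2-l_2^\circ)\ge0$ |

The sign in stage 3 is that of $l_2^\circ-l_2$ when the stage begins, with either sign allowed in a tie.

Each first part takes $O(\eta/b)$ steps, during which $\|v\|=O(\eta)$. It moves $y$ by $O(r\eta^2)$, and by (10) it lowers $H$ by at most $Cr\eta^3$.

In each second part, the active coordinate is $\pm\theta(1+o(1))$. So the corresponding $l_i$ moves monotonically, by an amount of order $a\theta$ per step, over a distance $O(\eta)$. This takes $O(\eta/(a\theta))$ steps, and $y$ travels a length $O(\eta)$. For small $\eta$, the cycle therefore stays in the neighborhood where steering works. The terms $2av_i^2$ from the second parts sum to $O(\eta\theta)=O(r\eta^3)$.

In the second parts, the terms $-2r\,v^\top\Delta y$ sum to $o(r)$, apart from the contribution of $v_2=\eta+O(b)$ in stage 1. The second part of that stage lasts at least $c\eta/(a\theta)$ steps. A fixed fraction of them use $1\to2$, since otherwise $v_1$ would drift from its target. Each such step lowers $y_2$ by $\zeta av_1$, and the other steps leave $y_2$ unchanged. Thus $y_2$ falls by at least $c\eta$, which contributes at least $cr\eta^2$ in (10).

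For small $\eta$, the cycle thus ends with

$$
H\ge1+cr\eta^2-Cr\eta^3-o(r)\ge1+c'r,
$$

after at most $C'/(ar)$ steps. Here $c'$ and $C'$ depend on $\eta$.

**Repetition.** By (7), $H$ rises by at most $Ca(b+r^2)$ per step, so the cycle ends with $H=1+o(1)$. It also ends with $v=o(1)$ and $l_i=l_i^\circ+o(1)$. The local coordinates give $\Theta=(y^\circ,0)+o(1)$. After rescaling to $H=1$, the starting conditions hold again.

Repeating the cycle $j$ times gives a word of length $n\le C'j/(ar)$ along which $\|\Pi_n\|^2\ge c(1+c'r)^j$. This word has probability at least $(\min_x\pi(x))^n$. Hence $\mathbb E\|\Pi_n\|^p$ is unbounded once $p$ exceeds a constant multiple of $1/(ar^2)$. ∎

## E Proof of Theorem 4, Part 2

Set the rewards to zero. Put $s_k=\phi_k^\top V_k$ and $u_k=\phi_k^\top Y_k$, and let $\bar s_k=|s_k|+|s_{k+1}|$ and $\bar u_k=|u_k|+|u_{k+1}|$. Write $V_{k+1}-V_k=b\tau_k\phi_k$, where $\tau_k=-\psi_k^\top(Y_k+\sigma V_k)-s_k$. Since $\psi_k=\phi_k-\zeta\phi_{k+1}$,

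$$
\psi_k^\top Y_k=u_k-\zeta u_{k+1}+O(a|s_k|),\qquad|\psi_k^\top V_k|+|\psi_k^\top V_{k+1}|\le C(\bar s_k+b|\tau_k|).
$$

It follows that $\tau_k=-(u_k-\zeta u_{k+1})+O(\bar s_k+b\bar u_k)$. Then (3) and (1) give

$$
\begin{aligned}
H_{k+1}-H_k&\le a\big[-2s_k^2+C(r+b)\bar s_k^2+Cb\bar u_k^2\big],\\
Y_{k+1}^\top V_{k+1}-Y_k^\top V_k&\le b\big[-u_k(u_k-\zeta u_{k+1})+C(\bar s_k\bar u_k+\bar s_k^2+b\bar u_k^2)\big].
\end{aligned}
$$

Let $S=\sum_{k<n}s_k^2$ and $T=\sum_{k<n}u_k^2$. We have $\sum_{k<n}u_k(u_k-\zeta u_{k+1})\ge(1-\zeta)T-u_n^2/2$. Summing and using Young's inequality,

$$
\begin{aligned}
H_n-H_0&\le a\big[-S+C_1bT+C\|\Theta_n\|^2\big],\\
Y_n^\top V_n-Y_0^\top V_0&\le b\big[-\tfrac{1-\zeta}2T+CS+C\|\Theta_n\|^2\big].
\end{aligned}
$$

Add $2C_1a/(1-\zeta)$ times the second inequality to the first. For small $\mu$ this yields

$$
H_n\le H_0+Ca(\|\Theta_0\|^2+\|\Theta_n\|^2).
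$$

Since $a\|\Theta\|^2\le bH$, we get $H_n\le2H_0$. Thus $\|\Pi_n\|^2\le2/r$ on every trajectory. Theorem 1 gives $\mathbb E_x\|\Pi_n\|\to0$, so every moment of $\|\Pi_n\|$ tends to zero. ∎

## F Proof of Proposition 1

By Theorem 1, $p^*>2$. The sequence $\max_x\mathbb E_x\|\Pi_n\|^p$ is submultiplicative, so it decays geometrically for $p<p^*$. Take a two-sided stationary version of the samples and rewards, and put

$$
\xi_j=M(X_{-1})\cdots M(X_{-j+1})\,(0,\phi_{-j}),\qquad\Theta_\infty=b\sum_{j\ge1}\delta^*_{-j}\xi_j .
$$

This series defines a stationary solution. By Minkowski's inequality, it converges in $L^p$ for $1\le p<p^*$.

Next we show that $\Sigma=\sum_{j\ge1}\xi_j\xi_j^\top$ is almost surely positive definite. Let $(y_0,v_0)\in\ker\Sigma$, and define $(y_j,v_j)=M(X_{-j})^\top(y_{j-1},v_{j-1})$. Orthogonality to $\xi_j$ means that $\phi_{-j}^\top v_{j-1}=0$. By (1), this gives $y_j=y_{j-1}$. The matrix products tend to zero almost surely, so $y_0=0$. Then $v_j=v_0$ for GTD2 and TDC, and $v_j=(1-b)^jv_0$ for GTD. Hence $v_0$ is orthogonal to every feature, and $v_0=0$.

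Now suppose that $\operatorname{Var}(\omega_0)>0$ and $\mathbb E\|\Theta_\infty\|^p<\infty$ for some $p\ge2$. Given the chain, the second moment of $\Theta_\infty$ is at least $b^2\operatorname{Var}(\omega_0)\sum_j\|\xi_j\|^2$. By Jensen's inequality and dominated convergence,

$$
\mathbb E\Big(\sum_{j>n}\|\xi_j\|^2\Big)^{p/2}\to0 .
$$

By stationarity, the inner sum has the law of $\operatorname{tr}(\Pi_n\Sigma\Pi_n^\top)$. This is at least $\|\Pi_n\|^2$ times the smallest eigenvalue of $\Sigma$. Given $X_0$, the matrices $\Sigma$ and $\Pi_n$ are independent. Therefore $\mathbb E_x\|\Pi_n\|^p\to0$ for every $x$, and $p\le p^*$. ∎
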